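\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\Ebb{\mathbb{E}}
\def\KL{D_{\mathrm{KL}}}
\def\Lh{\widehat{L}}
\def\Ph{\widehat{P}}
\def\Zscr{\mathcal{Z}}
\def\Wscr{\mathcal{W}}
\def\Hscr{\mathcal{H}}
\def\Uscr{\mathcal{U}}
\def\A{\mathsf{A}}
\def\Q{\mathsf{Q}}
\def\M{\mathsf{M}}
\def\Mt{\widetilde{\mathsf{M}}}
\def\one{\mathbf{1}}

\title{PAC-Bayesian Learning Implies Certified Forgetting:\\ The Price of Amortization in Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized PAC-Bayesian criteria for machine unlearning control a KL divergence on average over the data and the deletion request. An unlearning certificate must instead hold for every data set and every request. This paper shows that the average suffices, for any bounded loss. Suppose that an accurate learner on $n$ examples is, on average, within $O(n)$ nats of a prior trained on a random half of them, under every data distribution. Then another learner, with nearly the same test loss, is $\epsilon$-certified for the deletion of \textit{any} $\epsilon N/n^{1+o(1)}$ out of \textit{any} $N$ examples, without updating its model. The optimal overhead $n^{o(1)}$ is $2^{\Theta(\sqrt{\log n})}$. It drops to $O(\log n)$ when only the request is averaged.
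\end{abstract}

\section{Introduction}
A person who withdraws data from a training set expects the model to behave as if the data had never been used. Certified unlearning formalizes this by comparing the distribution of the model with that of a model retrained on the remaining data \cite{ginart,sekhari}. The comparison has to succeed whoever makes the request, including the few people who influenced the model most.

Jose and Simeone \cite{jose} interpreted two design criteria, variational unlearning \cite{nguyen} and the forgetting Lagrangian \cite{golatkar}, as PAC-Bayesian bounds with data-dependent priors. They also proposed to \textit{amortize} these criteria, that is, to average them over i.i.d.\ data and a uniformly random request. This leaves two gaps between criterion and certificate. A PAC-Bayesian bound on $n$ examples tolerates a Kullback-Leibler (KL) divergence of order $n$, while a certificate needs a small constant. Moreover, an average says little about a particular request, since the whole divergence may be due to one example. We ask whether a good amortized criterion nevertheless implies that certified learning is possible, and at what price.

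Sharp results on certified unlearning are available for particular families of losses \cite{huang,regehr}, and there are impossibility results for particular learners \cite{radic}. For general problems, the closest work concerns stability. Worst-case KL stability \cite{bassily} implies average leave-one-out KL stability \cite{feldman}, which implies generalization; see also \cite{wang,steinke}. Feldman and Steinke \cite{feldman} caution that the averaged notion does not protect individuals. In the reverse direction, \cite{bun} gives conversions among replicability, perfect generalization and differential privacy. Those notions demand far more than a divergence of order $n$. For binary classification, \cite{moran} assembles qualitative equivalences between information-theoretic stability and privacy that pass through the Littlestone dimension. We know of no earlier reduction from average-case to worst-case KL guarantees that is nearly linear in the sample size.

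Our results are as follows, for constant accuracy parameters.
\begin{itemize}
\item For single deletions, average and worst-case KL guarantees have the same sample complexity up to a factor $O(\log n)$ (Theorem~\ref{thm:single}).
\item A PAC-Bayesian bound on $n$ examples that is averaged over the request yields an $\epsilon$-certificate for all requests of size $m$ from $O(mn\log n/\epsilon)$ examples (Theorem~\ref{thm:main}). This is optimal in $m$ and $n$ up to the logarithm.
\item If the bound is also averaged over the data, as in \cite{jose}, the same holds with $2^{O(\sqrt{\log n})}$ in place of $\log n$ (Theorem~\ref{thm:full}). A factor $2^{\Omega(\sqrt{\log n})}$ is necessary (Theorem~\ref{thm:lower}).
\end{itemize}
No convexity, smoothness or bound on the dimension is assumed. The main tool is a procedure that we call \textit{posterior erasure}, in which the learner repeatedly guesses the request and erases its guess. The reductions are statistical, and we make no claim of computational efficiency.

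\section{Learning, Certificates and Amortized Criteria}
In this section, we define the worst-case guarantee that we aim for and the average-case guarantees from which we start.

\subsection{Learning Algorithm}
The data space $\Zscr$ and the model space $\Wscr$ are finite, but the bounds in our theorems do not depend on their sizes. The loss is $\ell:\Wscr\times\Zscr\to[0,1]$, and logarithms are natural unless a base is shown. We write $L_P(w)=\Ebb_{Z\sim P}[\ell(w,Z)]$ for the population loss. A data set $D$ has empirical distribution $\Ph_D$ and training loss $\Lh(w|D)=L_{\Ph_D}(w)$. We fix a benchmark class $\Hscr\subseteq\Wscr$ and set $L^*(P)=\min_{h\in\Hscr}L_P(h)$.

A learner $\A$ maps $D$ to a distribution $\A(D)$ on $\Wscr$, from which the model $W$ is drawn. It has \textit{training excess} at most $\alpha$ if
\[
\Ebb[\Lh(W|D)]\le L^*(\Ph_D)+\alpha\quad\mbox{for every }D.
\]
It has \textit{test excess} at most $\alpha$ if $\Ebb[L_P(W)]\le L^*(P)+\alpha$ for every $P$, when $D$ is i.i.d.\ from $P$.

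\subsection{Certified Unlearning}
Let $D_e\subset D$ be the data to be deleted and $D_r$ the remaining data. In \cite{jose}, an unlearning mechanism is $\epsilon$-certified if the KL divergence of its output from the output of the learner on $D_r$ is at most $\epsilon$. We will meet this requirement with the mechanism that leaves the model unchanged, called \textit{lazy} in \cite{huang}.

\begin{definition}[$K$-certified learner]\label{def:cert}
A learner $\M$, defined on data sets of all sizes, is $K$-certified if
\[
\KL(\M(D)\|\M(D'))\le K\cdot\mathrm{TV}(\Ph_D,\Ph_{D'})
\]
for all $D,D'$ for which the right-hand side is at most $1$. Here $\mathrm{TV}$ is the total variation distance.
\end{definition}

Deleting $m$ out of $N$ examples moves $\Ph_D$ by at most $m/N$. Hence, for $\epsilon\le1$, such a learner is $\epsilon$-certified for every $D$ and every fixed request of size $m\le\epsilon N/K$. Both directions of the divergence are covered, as are insertions and replacements. Unlike mechanisms that repair or swap the model \cite{bourtoule}, a lazy mechanism stores nothing, and its certificate also applies to copies of the model released before the request.

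\subsection{Amortized Criteria}
We view a data set as a vector $x\in\Zscr^n$ and a request as a set $S\subseteq[n]$. The vector $x\setminus S$ has the erasure symbol $*$ in the positions of $S$. Positions that are not erased are \textit{live}. Let $\mu_p$ be the law of a subset of $[n]$ that contains each position independently with probability $p$. A \textit{data-dependent prior} $\Q$ maps partly erased vectors to distributions on $\Wscr$. Define
\begin{equation}\label{eq:J}
\mathcal{J}(x)=\Ebb_{E\sim\mu_p}\bigl[\KL(\A(x)\|\Q(x\setminus E))\bigr].
\end{equation}
Note that the learner is not told the set $E$.

\begin{definition}[Amortized learners]\label{def:amort}
A learner $\A$ on $\Zscr^n$ is
\begin{itemize}
\item[(a)] \emph{request-amortized} with parameters $(n,p,\alpha,J)$ if it has training excess at most $\alpha$ and, for some $\Q$, $\mathcal{J}(x)\le J$ for all $x$;
\item[(b)] \emph{fully amortized} with parameters $(n,p,\alpha,J)$ if it has test excess at most $\alpha$ and, for some $\Q$, $\Ebb_{X\sim P^{\otimes n}}[\mathcal{J}(X)]\le J$ for all $P$.
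\end{itemize}
\end{definition}

Part (a) bounds the two terms of the forgetting Lagrangian, averaged over the request, for a scrubbing function that does not read $D_e$ and is therefore absorbed into $\A$. Part (b) averages the divergence over the data as well. The requests in \cite{jose} have a fixed size, which makes little difference. A bound $J$ for uniform requests of size $\lceil n/2\rceil$ gives the bound $J+e^{-n/8}\log|\Wscr|$ for $p=1/4$: the prior enlarges $E$ at random if $|E|\le n/2$, and is uniform otherwise.

Some restriction on the use of $D_e$ is needed for the criterion to be informative. Otherwise a model could encode $D$, and the mechanism could retrain at zero divergence. In the Bayesian setting of \cite{jose}, our restriction is even without loss. If $D$ is drawn from the Bayesian model and only a posterior sample $W_l$ is stored, then $D_e$ and $D_r$ are independent given $W_l$. By convexity, averaging a mechanism over $D_e$ given $W_l$ cannot increase the amortized variational objective.

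\section{Preliminaries}
In this section, we collect standard tools and reduce worst-case requirements to Bayesian ones. We write $H$ for entropy and $I$ for mutual information.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(a)] If $W$ and $O$ are independent given $Y$, then $I(W;Y|O)=\min_{\Q}\Ebb[\KL(P_{W|Y}\|\Q(O))]$, attained by $\Q(O)=P_{W|O}$.
\item[(b)] If $\xi_1,\dots,\xi_k$ take values in $\{0,1\}$ and $\sum_i\Ebb[\xi_i]\le a\le k$, then $\sum_iH(\xi_i)\le a\log(ek/a)$.
\item[(c)] Let $O$ determine a set $E$ and laws $P_i$, and let $(X_i)_{i\in E}$ be independent with these laws given $O$. Then
\[
\Ebb\Bigl[\sum_{i\in E}\bigl(L_{P_i}(W)-\ell(W,X_i)\bigr)\Bigr]\le\sqrt{\tfrac12\,\Ebb[|E|]\,I(W;X_E|O)}.
\]
\item[(d)] If $\A$ has training excess at most $\alpha$, and $x,x'\in\Zscr^n$ differ in $d$ positions, then $W\sim\A(x')$ satisfies $\Ebb[\Lh(W|x)]\le L^*(\Ph_x)+\alpha+2d/n$.
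\end{itemize}
\end{lemma}

Part (a) is the variational formula for mutual information, and (b) follows from the concavity of the binary entropy. Part (c) is the bound of \cite{xu}, applied conditionally on $O$ and followed by the Cauchy--Schwarz inequality. Part (d) holds because one position changes every training loss by at most $1/n$. Parts (a) and (c) give the PAC-Bayesian bound
\begin{equation}\label{eq:pb}
\mbox{test excess of a request-amortized learner}\ \le\ \alpha+\sqrt{J/(2pn)}.
\end{equation}

For a product distribution $\Pi=P_1\otimes\dots\otimes P_n$, let $\bar P=\frac1n\sum_iP_i$. For a learner $\M_0$ on $\Zscr^n$, let
\[
\mathrm{err}(\M_0,\Pi)=\Ebb_{X\sim\Pi,\,W\sim\M_0(X)}[L_{\bar P}(W)]-L^*(\bar P).
\]
Since $L^*$ is concave, $\Ebb_{X\sim\Pi}[L^*(\Ph_X)]\le L^*(\bar P)$.

\begin{lemma}\label{lem:minimax}
Fix a family $\mathcal{S}$ of nonempty requests with weights $\omega(S)>0$, and a family $\mathcal{F}$ of product distributions. Suppose that, for every distribution $\sigma$ on $\Zscr^n\times\mathcal{S}$ and every finitely supported distribution $\nu$ on $\mathcal{F}$, there are a learner $\M_0$ and a prior $\Mt_0$ with
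\[
\Ebb_\sigma\bigl[\omega(S)\KL(\M_0(x)\|\Mt_0(x\setminus S))\bigr]\le b,\qquad\Ebb_\nu[\mathrm{err}(\M_0,\Pi)]\le\alpha'.
\]
Then a single pair $(\M_0,\Mt_0)$ satisfies both inequalities, without the expectations, for all $(x,S)$ and all $\Pi\in\mathcal{F}$.
\end{lemma}

The proof is in Appendix~\ref{app:minimax}. To treat $\sigma$ and $\nu$ together, we use their \textit{mixed pair} $(X,S)$, defined as follows.
\begin{itemize}
\item On an event $\Omega$ of probability $1/2$, draw $\Pi\sim\nu$ and $X\sim\Pi$, and set $S=\emptyset$.
\item Otherwise set $\Pi=\bot$, draw $(X,S)\sim\sigma$, and replace $S$ by $\emptyset$ with probability $1-1/|S|$.
\end{itemize}
The mixed pair satisfies $\Ebb[|S|]\le1$.

\section{Posterior Erasure}
In this section, we show how a learner that knows the joint law of the data and the request can make the request hard to locate. We then apply this to single deletions.

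\subsection{Hiding the Request}
A \textit{marked pair} $(X,S)$ consists of a random partly erased vector $X$ and a random set $S$ of its live positions. Its \textit{remainder} is $R=X\setminus S$. The learner sees $X$ and the prior sees $R$. By Lemma~\ref{lem:facts}(a), the average divergence of an output $W$ from the best prior is $I(W;X|R)$.

An \textit{erasing kernel} obtains $X'$ by erasing positions of $X$, using only $X$ and fresh randomness. It produces a new marked pair $(X',S')$, where $S'$ is the part of $S$ that is still live, with remainder $R'=X'\setminus S$. If $W$ is generated from $X'$ alone, then
\begin{equation}\label{eq:comp}
I(W;X|R)\le I(R';X|R)+I(W;X'|R').
\end{equation}
Indeed, the left-hand side is at most $I(R';X|R)+I(W;X|R,R')$, and the last term is at most $I(W;X,R,X'|R')=I(W;X'|R')$.

The first term on the right of \eqref{eq:comp} explains why one cannot simply discard the likely requests. The choice of what to discard depends on the deleted data, and may itself reveal on the order of $n$ nats about them.

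\begin{definition}[Posterior erasure]
Given $(X_t,S_t)$, draw a guess $G_t$ from the conditional law of $S_t$ given $X_t$, using fresh randomness. Set $X_{t+1}=X_t\setminus G_t$ and $S_{t+1}=S_t\setminus G_t$. Write $R_t=X_t\setminus S_t$.
\end{definition}

Each step is an erasing kernel. Drawing the guess from the posterior is the idea of Thompson sampling, and the telescoping of entropies below is in the spirit of its analysis in \cite{russo} and of the pinning lemma \cite{montanari}.

\begin{lemma}\label{lem:erase}
The pairs $(X_t,R_t)$ and $(X_t,X_{t+1})$ have the same law. If $\Ebb[|S_0|]\le a\le1$ and $t\le n$, then
\[
I(R_t;X_0|R_0)\le2a\log(en^2/a).
\]
\end{lemma}
\begin{proof}
Given $X_s$, the sets $S_s$ and $G_s$ are i.i.d., which gives the first claim. Put $B_s=G_s\setminus S_s$, $C_s=G_s\cap S_s$ and $h_s=H(S_s|X_s)$. We have $R_{s+1}=R_s\setminus B_s$, and $B_s$ is independent of the past given $(X_s,S_s)$. The chain rule gives
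\[
I(R_t;X_0|R_0)\le\sum_{s<t}I(B_s;X_0|R_0,B_0,\dots,B_{s-1})\le\sum_{s<t}\bigl(H(B_s|R_s)-H(B_s|X_s,S_s)\bigr).
\]
Exchanging $S_s$ and $G_s$ turns $(R_s,B_s)$ into $(X_{s+1},S_{s+1})$. Hence $H(B_s|R_s)=h_{s+1}$. Since $G_s=B_s\cup C_s$, we also have
\[
H(B_s|X_s,S_s)\ge H(G_s|X_s,S_s)-H(C_s)=h_s-H(C_s).
\]
The sum is thus at most $h_t+\sum_{s<t}H(C_s)$. By Lemma~\ref{lem:facts}(b), $h_t\le a\log(en/a)$. The sets $C_s$ are disjoint subsets of $S_0$, so the same lemma, applied to the at most $n^2$ indicators $\one\{i\in C_s\}$, gives $\sum_sH(C_s)\le a\log(en^2/a)$.
\end{proof}

Thus linearly many adaptive erasures reveal only $O(\log n)$ nats. The next lemma shows that they leave no position likely to be in the request.

\begin{lemma}\label{lem:flat}
Let $(X,S)$ be a marked pair with $\Ebb[|S|]\le1$, let $n\ge2$, and let $T\in[n]$. There is an erasing kernel that erases at most $T+1$ positions in expectation and satisfies
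\[
I(R';X|R)\le10\log n,\qquad\Pr[i\in S'|X']\le\frac{\log n}{T}\ \mbox{ almost surely, for all }i.
\]
\end{lemma}
\begin{proof}
Run $T$ steps of posterior erasure and let $s_t(i)=\Pr[i\in S_t|X_t]$. Given the past, step $t$ erases position $i$ with probability $s_t(i)$. Since $(1-s)e^s\le1$, induction gives
\[
\Ebb\Bigl[\one\{i\mbox{ live in }X_T\}\exp\Bigl(\sum_{t<T}s_t(i)\Bigr)\Bigr]\le1.
\]
The vector $X_T$ is generated from $X_t$ alone. If $i$ is live in $X_T$, then $i\in S_T$ is equivalent to $i\in S_t$. On this event we therefore have $s_T(i)=\Ebb[s_t(i)|X_T]$ for every $t<T$. By Jensen's inequality, $\Ebb[\one\{i\mbox{ live in }X_T\}e^{Ts_T(i)}]\le1$.

By Markov's inequality, the set $V=\{i:s_T(i)>(\log n)/T\}$ has $\Ebb[|V|]\le1$. Let $X'=X_T\setminus V$. Then $\Pr[i\in S'|X_T]\le(\log n)/T$, and $X'$ is a function of $X_T$. Each guess has expected size at most $1$, which gives the number of erasures. Finally, $R'$ is a function of $(R_T,V)$, so
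\[
I(R';X|R)\le2\log(en^2)+\log(en)\le10\log n.\qedhere
\]
\end{proof}

\subsection{Single Deletions}
Our first theorem starts from the average leave-one-out KL stability of \cite{feldman}.

\begin{theorem}\label{thm:single}
Let $1/n\le\gamma\le1/4$. Suppose that $\A$ has training excess at most $\alpha$ and that, for some $\Q$,
\[
\frac1n\sum_{i=1}^n\KL(\A(x)\|\Q(x\setminus\{i\}))\le\gamma\quad\mbox{for all }x\in\Zscr^n.
\]
Then, for every multiple $N$ of $n$, there are a learner $\M$ on $\Zscr^N$ and a prior $\Mt$ with
\[
\KL(\M(D)\|\Mt(D\setminus\{j\}))\le\frac{30\,n\log n}{N}\quad\mbox{for all }D\mbox{ and all }j\in[N].
\]
The training and test excess of $\M$ are at most $\alpha+12(\gamma\log(e/\gamma))^{1/3}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:flat} with $T=\lfloor\gamma n\rfloor$ before running $\A$. The request is then spread out, so the average bound applies to it. See Appendix~\ref{app:single} for details.
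\end{proof}

The conclusion gives $I(W;Z_j|D\setminus\{j\})\le30n\log n/N$ for every joint law of $D=(Z_1,\dots,Z_N)$ and every $j$. This is the mutual-information differential privacy of \cite{cuff}. Conversely, a worst-case bound is also an average bound. The two notions therefore have the same sample complexity, up to a logarithmic factor and the stated loss in accuracy.

\section{From Amortized Criteria to Certificates}
In this section, we treat requests of arbitrary size. Theorem~\ref{thm:single} cannot be iterated, because the KL divergence has no triangle inequality. A request may also be a correlated group, such as all copies of one record, which a small uniform request almost never contains.

\subsection{Averaging over the Request}
\begin{theorem}\label{thm:main}
Let $p\le1/2$ and $1/n\le\gamma\le p/2$. If there is a request-amortized learner with parameters $(n,p,\alpha,\gamma n)$, then there is a $K$-certified learner with
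\[
K=\frac{60\log(e/\gamma)}{\gamma}\,n\log n
\]
and with training excess at most
\begin{equation}\label{eq:acc}
\alpha+7\sqrt{\gamma\log(e/\gamma)/p}.
\end{equation}
On $N$ examples, its test excess is at most \eqref{eq:acc} plus $n/N$.
\end{theorem}
\begin{proof}
We first spread out the request with Lemma~\ref{lem:flat}. We then run posterior erasure a second time and draw the model from its posterior given the surviving data. By Lemma~\ref{lem:erase}, the true request costs as much as one more guess, so the costs telescope. All the guesses of the second run fit inside one $\mu_p$-random request, whose cost is bounded by assumption. See Appendix~\ref{app:main} for details.
\end{proof}

With $J=\gamma n$, the bound \eqref{eq:acc} is the PAC-Bayesian bound \eqref{eq:pb} of the original learner, up to a factor $O(\sqrt{\log(1/\gamma)})$ in its second term. For comparison, conditioning \eqref{eq:J} on $E\supseteq S$ bounds the cost of a request $S$ by $p^{-|S|}J$. Plain subsampling turns this into a rate of order $nJ$, which is quadratic in $n$. Theorem~\ref{thm:main} replaces the factor $J$ by a logarithm.

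\subsection{Averaging over the Request and the Data}
A fully amortized learner may behave arbitrarily on atypical data sets. Nevertheless, the conclusion survives with a slightly larger overhead.

\begin{theorem}\label{thm:full}
Fix $p\le1/2$. Suppose that there is a fully amortized learner with parameters $(n,p,\alpha,J)$, and let $s=n+J\ge2$. Then, for every $0<\beta\le1/2$, there is a $K$-certified learner with
\[
K\le s\cdot2^{O(\sqrt{\log s})}\beta^{-O(1)}
\]
and with training excess at most $\alpha+8\beta$. On $N\ge K$ examples, its test excess is at most $\alpha+9\beta$. The implied constants depend only on $p$.
\end{theorem}
\begin{proof}
Resampling from a slightly larger data set gives a request-amortized learner, to which Theorem~\ref{thm:main} applies. See Appendix~\ref{app:full} for details.
\end{proof}

The larger overhead comes from repeated examples in the resample. It cannot be avoided, even if the certificate may use an arbitrary reference in place of retraining.

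\begin{theorem}\label{thm:lower}
For infinitely many $n$, there is a learning problem with the following properties.
\begin{itemize}
\item[(a)] It has a fully amortized learner with parameters $(n,1/2,o(1),o(n))$.
\item[(b)] Let $m\ge2\log_2n$, and let $\M$ be a learner on $N$ examples with test excess at most $1/10$. If some $\Mt$ satisfies $\KL(\M(D)\|\Mt(D\setminus S))\le1/10$ for all $D$ and all $|S|\le m$, then
\[
N\ge m\,n\,2^{\frac12\sqrt{\log_2n}}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Accuracy requires the learner to reveal one long label. A label that occurs $c$ times is removed by a random request with probability only $2^{-c}$, whereas a targeted request removes all its copies. See Appendix~\ref{app:lower}, which also shows that $K=\Omega(n)$ is necessary in Theorem~\ref{thm:main} for small constant $\gamma$.
\end{proof}

\section{Conclusion}
For bounded losses, a distribution-free PAC-Bayesian guarantee with a prior trained on a random part of the data implies worst-case certified forgetting. Amortizing over the request costs at most a logarithmic factor in deletion capacity. Amortizing over the data as well costs a factor $2^{\Theta(\sqrt{\log n})}$ for the hardest problems. As in \cite{jose}, the certificates are KL bounds for fixed requests. They do not assert $(\epsilon,\delta)$-differential privacy with negligible $\delta$, and they do not cover requests chosen after seeing the model. It remains open whether the logarithm in Theorem~\ref{thm:main} is needed, and when the reduction can be made efficient.

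\appendix
\section{Proof of Lemma~\ref{lem:minimax}}\label{app:minimax}
The pairs $(\M_0,\Mt_0)$ form a compact convex set. Each requirement has the form $g\le0$, with $g$ convex and lower semicontinuous. By compactness, it suffices to satisfy $g_i\le\delta$ for any finitely many requirements and any $\delta>0$.

Consider the convex subset on which $\Mt_0$ is strictly positive, so that all $g_i$ are finite. If none of its points has all $g_i<\delta$, the separating hyperplane theorem gives a convex combination with $\sum_i\lambda_ig_i\ge\delta$ on the whole subset. Normalize the weights of the two kinds of requirements to obtain $\sigma$ and $\nu$, choosing either one arbitrarily if its weights vanish. The hypothesis gives a pair with $\sum_i\lambda_ig_i\le0$. Mixing $\Mt_0$ with the uniform distribution, with weight $t$ on the latter, raises each divergence by at most $-\log(1-t)$. For small $t$, this is a contradiction.

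\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
Here and below, $\overline{y}$ denotes the vector $y$ with every $*$ replaced by a fixed $z_0\in\Zscr$. We set $\eta=\gamma\log(e/\gamma)$ and $T=\lfloor\gamma n\rfloor$, so that $T\ge\gamma n/2$ and $T+1\le2\gamma n$. Note that $n\ge4$.

We use Lemma~\ref{lem:minimax} with singleton requests, $\omega=1$, and all product distributions. Apply Lemma~\ref{lem:flat} to the mixed pair, and write $X'=X\setminus G$. Let $\rho=\eta^{1/3}<1$, draw $F\sim\mu_\rho$ independently, and output $W\sim\A(\overline{X'\setminus F})$. This defines $\M_0$ on the support of $X$, and we define it arbitrarily elsewhere.

\textit{Divergence.} Let
\[
c_i(y)=\Ebb_F\bigl[\KL\bigl(\A(\overline{y\setminus F})\,\|\,\Q(\overline{y\setminus F}\setminus\{i\})\bigr)\bigr],
\]
so that $\sum_ic_i(y)\le\gamma n$. Lemma~\ref{lem:facts}(a,b) and the joint convexity of the divergence give
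\begin{align*}
I(W;X'|R')&\le H(S')+I(W;X'|R',S')\\
&\le\log(en)+\Ebb\Bigl[\sum_i\Pr[i\in S'|X']\,c_i(X')\Bigr]\le\log(en)+2\log n.
\end{align*}
By \eqref{eq:comp}, $I(W;X|R)\le15\log n$. Since $\sigma$ has weight $1/2$ in the mixed pair, we may take $b=30\log n$.

\textit{Accuracy.} Condition on $\Omega$ throughout this paragraph. Then $\Ebb[|G|]\le4\gamma n$, and so $H(G)\le4\eta n$. By Lemma~\ref{lem:facts}(d),
\[
\Ebb[\Lh(W|X)-L^*(\bar P)]\le\alpha+8\gamma+2\rho.
\]
Let $O_i=(\Pi,F,X\setminus(F\cup\{i\}))$. The entries of $X$ are independent given $\Pi$, so
\[
I(W;X_i|\Pi)\le I(G;X_i|O_i)+I(W;X_i|O_i,G).
\]
The pair $(O_i,G)$ determines the input of $\A$ outside position $i$. Hence the last terms sum over $i$ to at most $\gamma n$. For the other terms, let $F_u\sim\mu_u$ be independent of everything else, and put
\[
\psi(u)=\sum_iI\bigl(G;X_i\,|\,\Pi,X\setminus(F_u\cup\{i\})\bigr).
\]
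Differentiating the product measure gives $\psi(u)=-\frac{d}{du}I(G;X\setminus F_u|\Pi)$. By independence, conditioning on more entries increases each summand, so $\psi$ is non-increasing. Thus
\[
\sum_iI(G;X_i|O_i)=\psi(\rho)\le\frac1\rho\int_0^\rho\psi(u)\,du\le\frac{H(G)}{\rho}\le4\rho^2n.
\]
Lemma~\ref{lem:facts}(c), applied to each position, and Jensen's inequality bound the generalization error by $\sqrt{(\gamma+4\rho^2)/2}\le2\rho$. Since $\gamma\le\rho$, we may take $\alpha'=\alpha+12\rho$.

\textit{Subsampling.} Let $(\M_0,\Mt_0)$ be the pair given by Lemma~\ref{lem:minimax}. The learner $\M$ splits $D$ into $n$ equal blocks, picks one example uniformly from each, and runs $\M_0$. The prior $\Mt$ does the same, but runs $\Mt_0$ if it picks the erased position. This has probability $n/N$, so joint convexity gives the claimed divergence. For fixed $D$, the selected vector has a product law with $\bar P=\Ph_D$. For i.i.d.\ $D$, it has law $P^{\otimes n}$. These two cases give the training and the test excess.

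\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Keep $\eta$ and $T$ from Appendix~\ref{app:single}, and set
\[
q=p-\gamma\ge p/2\ge\gamma,\qquad\theta=\frac{\gamma^2}{4\log n},\qquad\kappa=\frac{12\,\eta\log n}{\gamma^2}.
\]
Then $K=5\kappa n$. Since $\gamma\le1/4$, we have $n\ge4$ and $\eta/\gamma^2\ge9$.

We first prove a domination result in the spirit of \cite{liggett}. It uses Strassen's theorem \cite{strassen}: if two random subsets of $[n]$ satisfy $\Ebb[f(B)]\le\Ebb[f(E)]$ for all increasing $f$, then they can be coupled so that $B\subseteq E$.

\begin{lemma}\label{lem:dom}
Let $G_0,\dots,G_{n-1}$ be random subsets of $[n]$ such that
\begin{equation}\label{eq:int}
\Ebb\bigl[q^{1-|G_t|}\one\{i\in G_t\}\,\big|\,G_0,\dots,G_{t-1}\bigr]\le\frac{\gamma}{2n}\quad\mbox{for all }i,t.
\end{equation}
Let $E'\sim\mu_q$ be independent of them. Then there is a coupling with a set $E\sim\mu_p$ such that $E'\cup G_0\cup\dots\cup G_{n-1}\subseteq E$.
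\end{lemma}
\begin{proof}
Fix an increasing $f$. For $E_u\sim\mu_u$, define $\Phi(B,u)=\Ebb[f(B\cup E_u)]$ and
\[
d_i(B,u)=\Ebb\bigl[f(B\cup E_u\cup\{i\})-f(B\cup(E_u\setminus\{i\}))\bigr].
\]
The integrand in $d_i$ is non-negative, and $\partial_u\Phi=\sum_id_i$. Add the elements of a set $G$ to $B$ one at a time. Having already added $G'\subset G$ has the same effect as conditioning on $G'\subseteq E_u$, which has probability $u^{|G'|}$. Hence
\begin{equation}\label{eq:jump}
\Phi(B\cup G,u)-\Phi(B,u)\le u^{1-|G|}\sum_{i\in G}d_i(B,u).
\end{equation}
Let $\Delta=\gamma/n$. For $u\le v\le u+\Delta\le1/2$, we have pointwise $\mu_v\ge(1-2\Delta)^n\mu_u\ge\mu_u/2$. Therefore
\begin{equation}\label{eq:drift}
\Phi(B,u+\Delta)-\Phi(B,u)\ge\frac\Delta2\sum_id_i(B,u).
\end{equation}
Let $B_t=G_0\cup\dots\cup G_{t-1}$ and $u_t=p-t\Delta\ge q$. Using \eqref{eq:int}, \eqref{eq:jump} and \eqref{eq:drift} at $u=u_{t+1}$ shows that $\Phi(B_t,u_t)$ is a supermartingale. So $\Ebb[f(B_n\cup E')]\le\Ebb[f(E_p)]$, and Strassen's theorem applies.
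\end{proof}

We use Lemma~\ref{lem:minimax} with all nonempty requests, the weights $\omega(S)=q^{|S|-1}/|S|$, and the distributions $\Pi=P^{\otimes n}$. Fix $\sigma$ and $\nu$, and let $(X,S)$ be their mixed pair.

\medskip
\textit{Step 1: The learner for the mixed pair.} Apply Lemma~\ref{lem:flat} to obtain $(X',S')$. Define a thinned request $\tilde S$, equal to a nonempty $S$ with probability $\theta q^{|S|-1}$ and empty otherwise. Let $Y_0=X'$, and let $\tilde S_0$ be the part of $\tilde S$ that is live in $Y_0$. Then $\Ebb[|\tilde S_0|]\le\theta$.

Run $n$ steps of posterior erasure from $(Y_0,\tilde S_0)$. Denote the pairs by $(Y_t,\tilde S_t)$, the guesses by $G_t$, and the remainders by $\tilde R_t$. For a time $t<n$ to be fixed in Step 2, the learner draws $Y_0'$ from the conditional law of $Y_0$ given $Y_t$, and outputs $W\sim\A(\overline{Y_0'})$. This uses only $X$ and fresh randomness, so it defines $\M_0$.

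For the analysis, also draw $W^\circ\sim\A(\overline{Y_0})$, independently of everything else given $Y_0$. Then $(W,Y_t)$ and $(W^\circ,Y_t)$ have the same law.

\medskip
\textit{Step 2: The guesses fit inside one random request.} By the definition of the thinning and Lemma~\ref{lem:flat},
\[
\Ebb\bigl[q^{1-|\tilde S|}\one\{i\in\tilde S_0\}\,\big|\,Y_0\bigr]=\theta\Pr[i\in S'|X']\le\frac{\theta\log n}{T}\le\frac{\gamma}{2n}.
\]
Since $Y_t$ is generated from $Y_0$ alone, the bound also holds given $Y_t$. Moreover, $\tilde S_t\subseteq\tilde S_0\subseteq\tilde S$, and the law of $G_t$ given the past is that of $\tilde S_t$ given $Y_t$. So \eqref{eq:int} holds conditionally on $Y_0$.

Let $E'\sim\mu_q$ be independent of all the variables above. Apply Lemma~\ref{lem:dom} conditionally on $Y_0$, drawing $E$ from $(Y_0,G_0,\dots,G_{n-1},E')$ with fresh randomness. Then $E\sim\mu_p$ is independent of $Y_0$, and it contains $E'$ and all the guesses. The set $F=E\setminus E'$ has expected size $\gamma n$, so $H(F)\le\eta n$.

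For $t\le n$, let $O_t=(Y_t\setminus E',E')$. The vectors $Y_t$ and $Y_0$ agree outside $E$, so $(O_t,F)$ determines $\overline{Y_0}\setminus E$. Lemma~\ref{lem:facts}(a) and the hypothesis on $\A$ yield
\begin{equation}\label{eq:budget}
I(W^\circ;Y_0|O_t)\le H(F)+\Ebb\bigl[\KL(\A(\overline{Y_0})\|\Q(\overline{Y_0}\setminus E))\bigr]\le\eta n+\gamma n\le2\eta n.
\end{equation}
The sequence $W^\circ,Y_0,Y_1,\dots,Y_n,O_n$ is a Markov chain. Hence
\[
\sum_{t<n}I(W^\circ;Y_t|Y_{t+1})=I(W^\circ;Y_0|Y_n)\le I(W^\circ;Y_0|O_n)\le2\eta n.
\]
Fix a time $t$ whose term is at most $2\eta$. Given $Y_t$, the variables $W$ and $\tilde R_t$ are independent, and so are $W^\circ$ and $Y_{t+1}$. By Lemma~\ref{lem:erase}, the triples $(W,Y_t,\tilde R_t)$ and $(W^\circ,Y_t,Y_{t+1})$ thus have the same law. We conclude that
\begin{equation}\label{eq:last}
I(W;Y_t|\tilde R_t)\le2\eta.
\end{equation}

\medskip
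\textit{Step 3: Divergence.} Let $\tilde R=X\setminus\tilde S$. Since $X$ has no erasures, $\tilde R$ determines $\tilde S$ and $R$ determines $S$. Information about $X$ given the remainder is therefore a sum over requests, to which the empty request contributes nothing. Thinning multiplies the probability of each nonempty request by at most $\theta$, and does not change the conditional law of $(X,X')$. So
\[
I(\tilde R_0;X|\tilde R)\le\theta\,I(R';X|R)\le10\,\theta\log n.
\]
Applying \eqref{eq:comp} twice, with Lemma~\ref{lem:erase} and \eqref{eq:last}, gives
\[
I(W;X|\tilde R)\le10\,\theta\log n+2\theta\log(en^2/\theta)+2\eta\le\theta\bigl(24+8\eta/\gamma^2\bigr)\log n\le\theta\kappa,
\]
where we used $en^2/\theta\le4en^5\le n^7$. Let $\Mt_0$ be the law of $W$ given $\tilde R$. By the definitions of the mixed pair and of the thinning,
\[
I(W;X|\tilde R)=\frac\theta2\,\Ebb_\sigma\bigl[\omega(S)\KL(\M_0(x)\|\Mt_0(x\setminus S))\bigr].
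\]
We may therefore take $b=2\kappa$.

\medskip
\textit{Step 4: Accuracy.} Let $G$ be the set of all erased positions of $Y_t$. Then $\Ebb[|G|]\le T+1+n\theta\le3\gamma n$, and so $H(G)\le3\eta n$. The input $\overline{Y_0'}$ of $\A$ agrees with $X$ outside $G$. Since $\Pr[\Omega]=1/2$, Lemma~\ref{lem:facts}(d) gives
\[
\Ebb[\Lh(W|X)-L^*(P)\,|\,\Omega]\le\alpha+12\gamma.
\]
Let $O=(\Pi,X\setminus E')$, which determines $E'$ and whether $\Omega$ holds. The pair $(O,G)$ determines $O_t$, the pair $(X,G)$ determines $Y_t$, and $W$ is generated from $Y_t$ alone. Hence, by \eqref{eq:budget},
\[
I(W;X|O,G)\le I(W;Y_t|O_t)=I(W^\circ;Y_t|O_t)\le I(W^\circ;Y_0|O_t)\le2\eta n.
\]
It follows that $I(W;X|O)\le5\eta n$, and this quantity is at most $10\eta n$ conditionally on $\Omega$. On $\Omega$, the entries of $X$ in $E'$ are i.i.d.\ from $P$ given $O$, and $E'$ is independent of $(\Pi,X,W)$. Lemma~\ref{lem:facts}(c) gives
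\[
qn\,\Ebb[L_P(W)-\Lh(W|X)\,|\,\Omega]\le\sqrt{qn\cdot5\eta n}.
\]
We may therefore take $\alpha'=\alpha+12\gamma+\sqrt{10\eta/p}$.

\medskip
\textit{Step 5: Removing the separate prior.} Lemma~\ref{lem:minimax} now provides one pair with $\mathrm{err}(\M_0,P^{\otimes n})\le\alpha'$ for all $P$, and with
\begin{equation}\label{eq:all}
\KL(\M_0(x)\|\Mt_0(x\setminus S))\le\phi(|S|),\qquad\phi(k)=2\kappa kq^{1-k},
\end{equation}
for all $x$ and $S$. Here we set $\Mt_0(x)=\M_0(x)$ when $x$ has no erasures.

Replace each $\Mt_0(y)$ by the minimizer of $\KL(\cdot\|\Mt_0(y))$ over the convex hull of $\{\M_0(x):x\mbox{ completes }y\}$. By the Pythagorean inequality for information projections \cite{csiszar}, no member of the hull has a larger divergence from this minimizer than from $\Mt_0(y)$. So \eqref{eq:all} still holds. Convexity now gives
\begin{equation}\label{eq:nested}
\KL(\Mt_0(x\setminus F)\|\Mt_0(x\setminus S))\le\phi(|S|)\quad\mbox{whenever }F\subseteq S.
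\end{equation}

Let $\zeta=q/n^2$ and $\M_1(x)=\Ebb_{F\sim\mu_\zeta}[\Mt_0(x\setminus F)]$. Suppose that $x$ and $x'$ differ on a set $S$ of size $k\ge1$. Keeping only the terms with $F\supseteq S$ shows that, pointwise,
\[
\M_1(x')\ge\zeta^k\,\Ebb_F[\Mt_0(x\setminus(F\cup S))].
\]
By joint convexity and \eqref{eq:nested},
\[
\KL(\M_1(x)\|\M_1(x'))\le k\log(1/\zeta)+\Ebb[\phi(k+|F|)].
\]
We have $\phi(k+j)\le\phi(k)(2/q)^j$, $\Ebb[(2/q)^{|F|}]\le e^{2/n}\le e^{1/2}$, and $\log(1/\zeta)\le3\log n$. Consequently,
\begin{equation}\label{eq:group}
\KL(\M_1(x)\|\M_1(x'))\le4\kappa kq^{1-k}.
\end{equation}
Also $\Pr[F\ne\emptyset]\le1/n\le\gamma$ and $\gamma\le\frac14\sqrt{\eta/p}$. Thus, for all $P$,
\begin{equation}\label{eq:err1}
\mathrm{err}(\M_1,P^{\otimes n})\le\alpha+13\gamma+\sqrt{10\eta/p}\le\alpha+7\sqrt{\eta/p}.
\end{equation}

\medskip
\textit{Step 6: Subsampling.} For $D$ of any size, define $\M(D)=\Ebb_{X\sim\Ph_D^{\otimes n}}[\M_1(X)]$. Let $v=\mathrm{TV}(\Ph_D,\Ph_{D'})\le1/K$. Couple the two samples so that the number $k$ of differing positions is binomial with parameters $n$ and $v$. By joint convexity and \eqref{eq:group},
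\[
\KL(\M(D)\|\M(D'))\le4\kappa\,\Ebb[kq^{1-k}]=4\kappa nv\,(1-v+v/q)^{n-1}\le4\kappa nv\,e^{nv/q}.
\]
Since $nv/q\le1/(5\kappa\gamma)\le1/60$, this is at most $5\kappa nv=Kv$.

Taking $P=\Ph_D$ in \eqref{eq:err1} gives the training excess. On $N$ examples, $\M$ reads any given example with probability at most $n/N$. Replacing that example by an independent copy affects the output only on this event. So the expected population loss exceeds the expected training loss by at most $n/N$. Together with $\Ebb[L^*(\Ph_D)]\le L^*(P)$, this gives the test excess.

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}
Set
\[
c=\lceil\sqrt{\log s}\,\rceil,\qquad p'=p^c,\qquad\gamma=(\beta^2p'/2)^2,\qquad n'=\bigl\lceil n(n/\beta)^{1/c}+(2J+1)/\gamma\bigr\rceil.
\]
For $x\in\Zscr^{n'}$, draw a sequence $\iota$ of $n$ independent uniform indices in $[n']$, so that $x_\iota\sim\Ph_x^{\otimes n}$. Let $\mathcal{G}$ be the event that no index occurs more than $c$ times. A union bound gives $\Pr[\mathcal{G}^c]\le n(n/n')^c\le\beta$. Define $\A'(x)=\Ebb[\A(x_\iota)|\mathcal{G}]$. The test excess of $\A$ under $P=\Ph_x$ shows that $\A'$ has training excess at most $\alpha+\beta$.

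Given $\iota\in\mathcal{G}$ and a request $E'\sim\mu_{p'}$ on $[n']$, we build a request $E\subseteq[n]$. Treat each index $i$ that occurs in $\iota$ independently, and let $k\le c$ be its multiplicity. If $i\in E'$, put all its $k$ occurrences in $E$. Otherwise, choose the occurrences to be put in $E$ from the law
\[
\bigl(\mu_p^{(k)}-p'\delta_{\mathrm{all}}\bigr)/(1-p'),
\]
where $\mu_p^{(k)}$ is the product law on $k$ positions and $\delta_{\mathrm{all}}$ is the point mass on the full set. This is a probability distribution because $p^k\ge p'$.

By construction, $E\sim\mu_p$ given $\iota$, and $x_\iota\setminus E$ contains no entry of $x$ with index in $E'$. We may thus define $\Q'(x\setminus E')=\Ebb[\Q(x_\iota\setminus E)|E',\mathcal{G}]$. By joint convexity, for every $x$,
\[
\Ebb_{E'}\bigl[\KL(\A'(x)\|\Q'(x\setminus E'))\bigr]\le\Ebb[\mathcal{J}(x_\iota)|\mathcal{G}]\le\frac{J}{1-\beta}\le2J\le\gamma n'.
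\]
So $\A'$ is request-amortized with parameters $(n',p',\alpha+\beta,\gamma n')$, and $1/n'\le\gamma\le p'/2$.

Since $\gamma\log(e/\gamma)\le2\sqrt\gamma=\beta^2p'$, Theorem~\ref{thm:main} gives training excess at most $\alpha+8\beta$. For $N\ge K$, the additional test excess is $n'/N\le\gamma\le\beta$. Both $1/\gamma$ and $n'/s$ are at most $2^{O(\sqrt{\log s})}\beta^{-O(1)}$, which gives the bound on $K$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $c$ be a large integer, $k=2^{c^2}$ and $n=16c^22^{-c}k$. Let $\Uscr$ be a set of $2^{3k}$ \textit{labels}. An example is a pair $(u,V)$ with $u\in\Uscr$ and $V\subseteq\Uscr$. The class $\Hscr$ consists of the nonempty sets $U\subseteq\Uscr$ with $|U|\le k$, and $\Wscr$ is the disjoint union of $\Uscr$ and $\Hscr$. A label $w$ has loss $0$ on $(u,V)$ if $w\in V$. A set $U$ has loss $0$ if $u\in U\subseteq V$. All other losses equal $1$. Note that a label $w\in U$ never has a larger loss than $U$.

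\medskip
\textit{Part (a).} Among the labels that occur at least $c$ times in the sample, the learner outputs one with the least training loss. If there is none, it outputs a fixed label $u_0$. The prior is an equal mixture of the uniform distribution on $\Uscr$ and the uniform distribution on the retained labels together with $u_0$. For every $x$,
\[
\mathcal{J}(x)\le\log(2n+2)+2^{-c}(3k+1)\log2=o(n).
\]

Fix $P$ and an optimal $U\in\Hscr$. If $L^*(P)>1-1/c$, the excess is at most $1/c$. Otherwise, draw $4c^2k$ examples from $P$. With probability $1-o(1)$, at least $2ck$ of them have a label in $U$. These contain $k$ disjoint groups of $c$ examples with a common label, because grouping leaves at most $(c-1)k$ examples over.

Keep each example independently with probability $2^{1-c}$. A group survives intact with probability $2^c/k$, so some group does with probability at least $1-e^{-2^c}$. The number of kept examples has mean $n/2$, and is at most $n$ with probability $1-o(1)$. Given their number, the kept examples are i.i.d.\ from $P$. Hence, with probability $1-o(1)$, a sample of size $n$ contains some label of $U$ at least $c$ times.

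By Hoeffding's inequality, applied conditionally on each example in turn, and a union bound, every label in the sample has training loss within $O(\sqrt{\log n/n})$ of its population loss with probability $1-o(1)$. The test excess is therefore $o(1)$, uniformly in $P$.

\medskip
\textit{Part (b).} For large $c$, we have $2\log_2n\ge\log_2(100k)$ and $k/6\ge n2^{\frac12\sqrt{\log_2n}}$. It suffices to derive a contradiction from $m\ge\log_2(100k)$ and $N\le mk/6$.

Draw labels $u_1,\dots,u_k$ and subsets $B_1,\dots,B_k$ of $\Uscr$, all uniformly and independently. Put $U=\{u_1,\dots,u_k\}$ and $z_j=(u_j,U\cup B_j)$, and let $P$ be the law of $z_j$ for a uniform index $j$. Then $L^*(P)=0$.

Generate $D$ from $N$ uniform indices. By the Chernoff bound, every index occurs at most $m$ times with probability at least $1-k2^{-m}\ge0.99$. Condition on such a sequence of indices. Let $W\sim\M(D)$, and let $W_j$ be drawn from $\Mt$ after all occurrences of index $j$ are erased. The joint law of $W$ with all the $u_i$ and $B_i$ has divergence at most $\epsilon=1/10$ from the corresponding joint law of $W_j$.

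The output $W_j$ depends only on $(z_i)_{i\ne j}$, so it is independent of $B_j$. Adding $u_j$ to the sets $B_i$, $i\ne j$, is equivalent to conditioning them to contain it. So the law of $(z_i)_{i\ne j}$ given $u_j$ has density at most $2^k$ with respect to a law that does not depend on $u_j$. It follows that
\[
\Pr[W_j\in B_j]\le\tfrac12,\qquad\Pr[W_j=u_j]\le2^{-2k},\qquad\Pr[W_j\in\Hscr,\ u_j\in W_j]\le k2^{-2k}.
\]
The Donsker--Varadhan inequality for the function $(k\log2)\one\{w=u_j\}$ gives $(k\log2)\Pr[W=u_j]\le\epsilon+2^{-k}$. Summing over $j$, we obtain $\Pr[W\in U]\le0.145$. By Pinsker's inequality,
\[
\Pr[W\in B_j,\mbox{ or }W\in\Hscr\mbox{ and }u_j\in W]\le\tfrac12+k2^{-2k}+\sqrt{\epsilon/2}\le0.725.
\]
Zero loss on $z_j$ requires one of these two events. The average population loss is therefore at least $0.99\cdot0.13>1/10$, which is a contradiction.

\medskip
\textit{Optimality of Theorem~\ref{thm:main}.} In the same problem, let the learner output a label of least training loss, and let the prior be uniform on $\Uscr$. For every $\gamma$, this learner is request-amortized with parameters $(n_1,1/2,0,\gamma n_1)$, where $n_1=\lceil3k/\gamma\rceil$. A $K$-certified learner satisfies the divergence condition in (b) for $N=\lceil10mK\rceil$. If its test excess at this sample size is at most $1/10$, the argument above gives $N>mk/6$ for large $m$. Hence $K=\Omega(\gamma n_1)$.

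\end{document}
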